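\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\Acc}{\mathrm{Acc}}

\title{Rare Insertions and Deletions Can Drive Pass-Local Decoding of Persistent-State Rereads to Near-Chance Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver that redraws a molecule-persistent state in every pass is miscalibrated, but on aligned reads its hard decisions can be asymptotically optimal. We ask whether this survives synchronization errors. We consider i.i.d.\ sequences of length \(L\), full-span passes with deletions and geometric insertions, and a positive invertible emission matrix satisfying two explicit single-letter conditions. Let the number of passes be a sufficiently large fixed power of \(L\). For every \(\varepsilon>0\) and all sufficiently small positive event rates in fixed ratio, the sitewise accuracy of the exact pass-local receiver comes within \(\varepsilon\) of chance as \(L\to\infty\). On the same data, the molecule-shared receiver attains oracle accuracy. The pass-local estimate stays close to the persistent sequence in edit distance, but loses its reading frame although \(L\) is known. The conditions hold for every positive, invertible, asymmetric binary emission law with an arbitrarily small persistent deviation. They also hold for a published seven-residue law, where the two accuracies are \(0.90\) and about \(0.15\). The effect needs very long sequences: with unlimited passes, the pass-local receiver recovers the persistent sequence up to lengths that are stretched-exponential in the inverse event rate.
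\end{abstract}

\begin{IEEEkeywords}
Persistent-state channels, mismatched decoding, synchronization errors, trace reconstruction, nanopore sequencing.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{wrong} likelihood can still point to the right answer. Ni, Dong, and Akan \cite{Ni} study nanopore protein rereads in which a canonical sequence \(X\) is converted once into a persistent sequence \(U\), which is then read \(K\) times. Their pass-local receiver assumes a fresh \(U\) in each pass. On aligned data, its negative log-likelihood (NLL) can grow linearly in \(K\) while its hard decisions agree with those of the matched, molecule-shared receiver. Their length-24 simulations with synchronization errors look similar: NLL separates the receivers in all 16 settings, and accuracy separates them in one. Their theory of the mismatched receiver covers only aligned sites. We ask whether the agreement of hard decisions survives insertions and deletions.

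Matched reconstruction from traces is well developed. Polynomially many traces recover a random string at small deletion rates \cite{HMPW}, and subpolynomially many suffice at any rate \cite{HPPZ}. Worst-case bounds are now quasipolynomial \cite{BVW}, and matched maximum likelihood is nearly optimal in the worst case \cite{CGLSZ}. Work on multiple-read decoding compares approximations to the matched posterior \cite{Lenz,BMA,Nouri}. Under misspecification, a posterior concentrates on Kullback--Leibler minimizers \cite{Berk}, but this does not describe those minimizers for long sequences. Homopolymer errors in nanopore consensus are familiar empirically \cite{Wick}. We know of no earlier theorem on the sitewise accuracy of an exact multiple-trace decoder with a misspecified substitution law.

We show that this accuracy can fall to nearly chance. The receiver misjudges which output symbols are insertions, so it gains likelihood by lengthening long runs of one letter and shortening those of another. Everything between the altered runs is displaced. Exhibiting one improving move is not enough, because the posterior ranges over all strings and could repair each displacement nearby. We prove that the posterior factorizes across certain stretches of \(U\), and use this to exclude such compensation.

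Several tools are borrowed. The view of an alignment as a pinned polymer goes back to \cite{HL}; see also \cite{JP}. Self-matchings and their avoidance by the local lemma come from synchronization strings \cite{HS}. Path switching is classical \cite{KM}. Our benchmark for the shared receiver adapts the subword-counting method of \cite{CDLSS}. The contributions are the structure of the mismatched posterior and the resulting loss of frame.

\section{Channel Model}
\subsection{Rereads with insertions and deletions}
All letters belong to an alphabet \(\cX\) of size \(A\ge2\). As in \cite{Ni}, the sites \(X_1,\ldots,X_L\) are i.i.d.\ with positive law \(\pi\), and \(U_i\sim T_{X_i}\) is drawn once per molecule. The stochastic matrix \(T\) has positive diagonal, so \(U\) is i.i.d.\ with positive law \(\mu=\pi T\). The emission matrix \(E\) has positive entries, and \(M=TE\).

Fix \(\tau>0\). In one pass, each of the \(L+1\) gaps independently receives \(g\ge0\) uniform letters with probability \((1-p)p^g\). Each site is independently deleted with probability \(\tau p\), and otherwise emits a letter from \(E_{U_i}\). The passes \(Y^1,\ldots,Y^K\) are conditionally i.i.d.\ given \(U\), with law \(W_U\). Unlike the mechanism simulated in \cite{Ni}, this one has full coverage, unbounded insertion bursts, and no duplications. The pass-local and observation-local receivers of \cite{Ni} therefore coincide.

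\subsection{The two receivers}
For strings \(x,y\), a \emph{path} goes from \((0,0)\) to \((|x|,|y|)\). We call the coordinates its column and row. The steps are insertions \((0,1)\), of weight \(p/A\); deletions \((1,0)\), of weight \(\bar p=\tau p/(1-\tau p)\); and transmissions \((1,1)\), of weight \(M_{x_i}(y_j)\) when they end at \((i,j)\). Weights multiply along a path. Let \(Z(x,y)\) be the total weight of all paths.

Redrawing \(U\) in each pass replaces \(E\) by \(M\). The resulting likelihood is \(Z(x,y)\) times a factor depending only on \(|x|\). Hence the unprojected pass-local posterior is
\begin{equation}
\Pi(x)\propto\prod_{i=1}^L\pi_{x_i}\prod_{r=1}^KZ(x,Y^r),\qquad x\in\cX^L.
\end{equation}
Let \(\widehat X_i\) maximize its \(i\)th marginal, with any rule for ties, and put \(\Acc_{\rm pass}=L^{-1}\sum_i\Pr\{\widehat X_i=X_i\}\). Define \(\Acc_{\rm sh}\) in the same way from the true posterior.

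\subsection{Aligned specialization}
Define
\begin{equation}
\rho_{ux}=\sum_yE_u(y)\frac{M_x(y)}{M_u(y)},\qquad
\sigma_u=\frac1A\sum_y\frac{E_u(y)}{M_u(y)}.
\end{equation}
We use two conditions.
\begin{itemize}
\item[(C1)] \(\rho:=\max_{u\ne x}\rho_{ux}<1\).
\item[(C2)] There are letters \(a,a'\) with \(\sigma_a\ne\sigma_{a'}\).
\end{itemize}
At \(p=0\), (C1) and Markov's inequality give \(\Pr\{\widehat X_i\ne U_i\}\le A\rho^K/\min_x\pi_x\). If each \(u\) is also the most probable source of itself, both receivers tend to the same optimal accuracy, uniformly in \(L\). Thus (C1) places us in the benign case of \cite{Ni}. Condition (C2) says that two letters differ in how readily the receiver mistakes their emissions for insertions.

\section{Reliability Analysis}
\subsection{Asymptotic accuracy}
Logarithms are natural, and w.h.p.\ means with probability tending to one as \(L\to\infty\).

\begin{proposition}[Shared-state benchmark]
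\label{prop:shared}
Let \(E\) be invertible. There is \(\kappa_0\), independent of \(p\), such that for all sufficiently small \(p\) and \(K\ge L^{\kappa_0}\),
\[
\lim_{L\to\infty}\Acc_{\rm sh}=\sum_u\max_x\pi_xT_{xu}.
\]
\end{proposition}

The limit is the accuracy of an oracle that observes \(U\).

\begin{theorem}[Loss of frame]
\label{thm:main}
Assume (C1) and (C2). For every \(\varepsilon>0\) and \(\kappa\ge30\), there is \(p_0>0\) such that, for each fixed \(0<p\le p_0\) and any \(K=K(L)\) with \(L^{30}\le K\le L^\kappa\),
\begin{equation}
\limsup_{L\to\infty}\Big|\Acc_{\rm pass}-\sum_x\pi_x\mu_x\Big|\le\varepsilon.
\label{eq:main}
\end{equation}
For large \(L\), the expected edit distance between \(\widehat X\) and \(U\) is at most \(\varepsilon L\).
\end{theorem}

The value \(\sum_x\pi_x\mu_x\) is the accuracy obtained by reporting the persistent sequence of an unrelated molecule. It is at most the no-data accuracy \(\max_x\pi_x\). For \(\kappa\ge\max\{30,\kappa_0\}\), both results apply to the same data.

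For fixed \(U\), let \(\Lambda(x)=\EE_{y\sim W_U}\log Z(x,y)\). Let \(\Lambda^*\) be its maximum on \(\cX^L\) and \(\mathcal S(U)\) its set of maximizers. By the strong law, \(\Pi\) concentrates on \(\mathcal S(U)\) as \(K\to\infty\).

\begin{corollary}[Onset of inconsistency]
\label{cor:onset}
Assume (C1) and (C2). There is \(c>0\) such that, for all sufficiently small \(p>0\) and all \(L\),
\[
\Pr\{\mathcal S(U)\ne\{U\}\}\le L\exp(-cp^{-0.8}).
\]
For each such \(p\), the same probability tends to one as \(L\to\infty\).
\end{corollary}

\subsection{Local structure of the mismatched likelihood}
Assume (C1) and (C2) from now on. The positive constants \(c,C,c_j,C_1,\theta,s\) depend only on \((\pi,T,E,\tau)\). We take an integer \(m\) sufficiently large, and then \(p\) sufficiently small given \(m\). The symbols \(O,o,\Omega\) refer to \(L\to\infty\) with these parameters fixed. Put \(\beta=\log(1/p)\).

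Fix \(U=u\). A \emph{self-matching} of an interval \(I\) of sites is a strictly increasing partial map \(\phi:I\to I\) without fixed points such that \(u_{\phi(i)}=u_i\). Its size is the size of its domain. An interval of length \(n\) is
\begin{itemize}
\item \emph{repetitive} if \(n\ge m\) and it has a self-matching of size at least \((1-\theta)n\);
\item \emph{soft} if it contains disjoint repetitive intervals of total length at least \(n/4\);
\item \emph{rigid} if no subinterval of length \(n'\ge m/2\) has a self-matching of size at least \((1-2\theta)n'\).
\end{itemize}

\begin{lemma}[Random sequences]
\label{lem:random}
There are \(\theta,c_1\) with the following properties, where \(\zeta=\sum_{n\ge m/2}ne^{-c_1n}\). An interval of \(U\) of length \(n\) is soft with probability at most \(e^{-c_1n}\), and rigid with probability at least \(e^{-2\zeta n}\). A concatenation of two rigid strings contains no repetitive interval.
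\end{lemma}

In particular, a given site lies in a soft interval with probability at most \(\zeta\), and \(\zeta\to0\) as \(m\to\infty\).

The output of a site consists of the insertions preceding it and its emission, if any. Terminal insertions are counted with site \(L\). Let \(y_I\) be the output of \(I\), and put \(\Lambda_I(x)=\EE\log Z(x,y_I)\) for \(x\) of any length. The paths through one vertex give
\begin{equation}
Z(xx',yy')\ge Z(x,y)Z(x',y'),
\label{eq:super}
\end{equation}
so \(\Lambda\) is superadditive under concatenation.

An \emph{alignment} of \(x\) to \(u_I\) divides \(x\) into consecutive, possibly empty words, one for each site. Site \(i\) costs \(0\) if its word is \(u_i\), costs \(1\) if it is another single letter, and costs \(\beta|j-1|\) if it has length \(j\ne1\). Let \(d(u_I,x)\) be the least total cost.

\begin{lemma}[Cost of edits]
\label{lem:cost}
For every \(u_I\), every \(x\), and \(|\lambda|\le\beta/2\),
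\[
\Lambda_I(x)+\lambda(|x|-|I|)\le\Lambda_I(u_I)-c_0d(u_I,x)+p^{0.9}e^{|\lambda|}|I|.
\]
\end{lemma}

Given an alignment, write \(x_I\) for the part of \(x\) assigned to \(I\). Call \(I\) \emph{heavy} if its cost exceeds \(|I|/m\), and \emph{light} otherwise. An \emph{anchor} is a boundary between sites that is interior to no heavy or repetitive interval. The boundary after site \(i\) has the \emph{reference vertex} \(v_i=(\alpha_i,j_i)\), where \(\alpha_i\) and \(j_i\) count the letters of \(x\) and \(y\) belonging to the first \(i\) sites. For \(|I|\ge2\), an \emph{excursion} over \(I\) is a path between the reference vertices at its ends that visits none at its interior boundaries.

\begin{lemma}[Pinning]
\label{lem:pin}
There are \(s\in(0,1)\), \(c_2\), and random variables \(R_I\), each depending only on the pass within \(I\), such that the following hold.
\begin{itemize}
\item[(a)] For every aligned \(x\) with \(I\) light, and every division of \(I\) into two intervals \(I',I''\), the excursions over \(I\) weigh at most \(R_IZ(x_{I'},y_{I'})Z(x_{I''},y_{I''})\).
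\item[(b)] If \(I\) is not repetitive, then \(\EE R_I^s\le e^{-c_2\max\{|I|,m\}}\).
\item[(c)] If an anchor divides any interval \(I\) into \(I',I''\), then \(\Lambda_I(x_I)\le\Lambda_{I'}(x_{I'})+\Lambda_{I''}(x_{I''})+\delta\), where \(\delta=s^{-1}\sum_{n\ge1}n^2e^{-c_2\max\{n,m\}/2}\).
\end{itemize}
\end{lemma}

Note that \(\delta\to0\) as \(m\to\infty\). Fix a least-cost alignment of each string. Its anchors divide the sites into \emph{cells}, and every heavy or repetitive interval lies within one cell. A cell is \emph{repairable} if it has positive cost and is not soft. A site is \emph{locked} if it lies in no heavy or repetitive interval. Thus a site outside all soft intervals and repairable cells is locked, and its word is \(u_i\). A \emph{near-maximizer} is an \(x\in\cX^L\) with \(\Lambda(x)\ge\Lambda^*-1\).

\begin{lemma}[Rigidity]
\label{lem:rigid}
(a) If \(I\) is rigid and \(|\lambda|\le\beta/2\), then \(\Lambda_I(x)+\lambda(|x|-|I|)\le\Lambda_I(u_I)\) for every \(x\).
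(b) W.h.p., the repairable cells of every near-maximizer have total length \(O(\log^4L)\).
\end{lemma}

\subsection{Run-length bias and posterior factorization}
Set
\[
h=\Big\lceil\max\Big\{\frac3{c_1},\frac{16(\kappa+1)}{c_2}\Big\}\log L\Big\rceil,\qquad
\ell=\Big\lfloor\frac{\log L}{8\log(1/\min_x\mu_x)}\Big\rfloor.
\]
Neither depends on \(m\) or \(p\). By Lemma~\ref{lem:random}, w.h.p.\ every soft interval is shorter than \(h\). An \emph{\(a\)-core} is an interval, not containing site \(L\), that reads \(Ba^\ell B'\) with \(B,B'\) rigid of length \(2h\).

\begin{lemma}[Run-length bias]
\label{lem:runs}
Let \(I\) be an \(a\)-core and \(I'\) an \(a'\)-core, with \(a,a'\) from (C2). The maximum of \(\Lambda_I(x)+\Lambda_{I'}(x')\) subject to \(|x|+|x'|=|I|+|I'|\) exceeds its maximum subject to \(|x|=|I|\) and \(|x'|=|I'|\) by \(\Omega(\ell)\), uniformly over the cores.
\end{lemma}

Now cut the sites into a bounded number of \emph{pieces}, each of length at least \(2h\). The \(h\) sites on each side of a cut form a \emph{zone}. A string is \emph{admissible} for a piece if it has an alignment under which every subinterval of the piece that meets a zone is light. On tuples \((x_I)_I\) of admissible strings with total length \(L\), define
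\begin{equation}
\Pi^*\big((x_I)_I\big)\propto\prod_{\text{pieces }I}\Big[\pi(x_I)\prod_{r=1}^KZ(x_I,Y^r_I)\Big],
\label{eq:product}
\end{equation}
where \(\pi(x_I)\) is the product of the prior masses of the letters.

\begin{lemma}[Factorization]
\label{lem:factor}
Suppose that no repetitive interval meets a zone and \(K\le L^\kappa\). Then concatenation is injective on admissible tuples. W.h.p.\ over the passes, \(\Pi\) conditioned on their concatenations is within \(o(1)\) of \(\Pi^*\) in total variation.
\end{lemma}

The last lemma transfers statements about posterior samples to the sitewise decisions.

\begin{lemma}[Agreement of samples]
\label{lem:agree}
Let \(K\ge L^{30}\). A sample from \(\Pi\) is w.h.p.\ a near-maximizer. Two conditionally independent samples differ in at most \((\zeta+o(1))L\) positions on average.
\end{lemma}

\section{Evaluation of the Conditions}
Take the uniform deviation family of \cite{Ni}, with \(T_{xx}=1-q\) and \(T_{xu}=q/(A-1)\) otherwise, where \(0<q<1-1/A\). Let \(\bar E\) be the average row of \(E\), and put \(t=Aq/(A-1-Aq)\). Then \(E_u=(1+t)M_u-t\bar E\), so
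\begin{equation}
\rho_{ux}=1-t(S_{ux}-1),\qquad S_{ux}=\sum_y\bar E(y)\frac{M_x(y)}{M_u(y)}.
\end{equation}

For \(A=2\), we have \(\bar E=(M_0+M_1)/2\) and \(S_{ux}=1+\chi^2(M_x\Vert M_u)/2\). Hence (C1) holds whenever the rows of \(E\) differ. In that case \(\sigma_0=\sigma_1\) is equivalent to \(M_0(0)M_0(1)=M_1(0)M_1(1)\), and so to \(E_0(1)=E_1(0)\). Every positive, invertible, asymmetric binary law therefore satisfies both conditions, however small \(q\) is. With a uniform prior, the two accuracies are \(1-q\) and about \(1/2\).

For the acquisition-grouped seven-residue law of \cite{Ni} and \(q=0.10\), direct evaluation of the printed three-decimal table gives \(\min_{u\ne x}S_{ux}\approx1.10\), attained at \((u,x)=(\mathrm E,\mathrm D)\). It also gives \(\sigma_{\mathrm D}\approx0.66\) and \(\sigma_{\mathrm F}\approx0.86\). Multiplying column F by \(1.5\) makes the matrix strictly row diagonally dominant, so it is invertible. With the prior of \cite{Ni}, the oracle accuracy is \(0.90\) and \(\sum_x\pi_x\mu_x\approx0.146\). These numbers evaluate the hypotheses and limits; they are not simulation results.

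\section{Discussion and Limitations}
The pass-local receiver is an exact trace decoder that knows \(L\) and both event rates but assumes the emission law \(TE\). Theorem~\ref{thm:main} therefore shows that an arbitrarily small overestimate of substitution noise can destroy sitewise reconstruction. Edit distance conceals the failure.

The result is asymptotic. We give no numerical value for \(p_0\), the exponent 30 is not optimized, and Corollary~\ref{cor:onset} shows that the required lengths are very large. Nothing here conflicts with the length-24 experiments of \cite{Ni}.

We do not treat duplications, fully symmetric channels, which violate (C2), or partial passes, whose observed endpoints supply frame information. We also do not determine the accuracy when \(K\to\infty\) before \(L\to\infty\). In that order, Corollary~\ref{cor:onset} proves inconsistency, but interactions too weak to matter at polynomial \(K\) could decide among nearly tied strings.

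\section{Conclusion}
Under (C1), pass-local redraw recovers the persistent sequence from aligned reads. Under (C1) and (C2), sufficiently rare insertions and deletions reduce it to near-chance sitewise accuracy on long i.i.d.\ sequences with polynomially many full-span passes. In that regime, modeling persistence matters for hard decisions as well as for calibration.

\appendices
\section{Proofs}
A random path is always drawn in proportion to its weight. Let \(y^{j,w}\) be \(y\) with the letter \(w\) added after position \(j\). Each path for \((x,y^{j,w})\) arises uniquely from a path for \((x,y)\), either by adding an insertion at a vertex of row \(j\) or by turning a deletion in that row into a transmission. If \(e_j(x,y)\) is the mean number of deletions in row \(j\), then
\begin{equation}
\sum_wZ(x,y^{j,w})=Z(x,y)\big[p(1+e_j)+e_j/\bar p\big].
\label{eq:row}
\end{equation}
The same correspondence gives the \emph{one-letter bound}: adding or removing a letter of \(y\) changes \(Z\) by a factor \(O(1+|x|)\). The bound also holds with \(x\) and \(y\) interchanged, and with \(E\) in place of \(M\). A substitution changes \(Z\) by a bounded factor.

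\paragraph{Proof of Lemma~\ref{lem:random}}
A self-matching of size \(g=\lceil(1-2\theta)n\rceil\) is determined by its domain and range. Its orbits are strictly monotone, so its \(g\) equality constraints form a forest. One exists with probability at most \(\binom ng^2(\max_x\mu_x)^g\le e^{-16c_1n}\), for small \(\theta,c_1\). Disjoint intervals are independent. Summing over families of total length at least \(n/4\) bounds the probability of softness by
\[
e^{-2c_1n}\prod_{I:|I|\ge m}(1+e^{-8c_1|I|})\le e^{-2c_1n+\zeta n}\le e^{-c_1n}.
\]

The local lemma \cite[Lemma 5.1.1]{AS} states that, if each bad event \(I\) has probability at most \(t_I\prod_{I'\sim I}(1-t_{I'})\), where \(\sim\) is a dependency graph, then none occurs with probability at least \(\prod_I(1-t_I)\). Apply it to the intervals that can violate rigidity, with \(t_I=e^{-8c_1|I|}\). The intervals meeting any \(n\) given sites have \(\prod(1-t_{I'})\ge e^{-2\zeta n}\). This verifies the hypothesis and gives the stated bound.

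Finally, a self-matching of size at least \((1-\theta)n\) keeps at least \(n'-\theta n\) pairs inside any prefix or suffix of length \(n'\), by monotonicity. Apply this to the longer part of an interval that straddles the junction.

\paragraph{Proof of Lemma~\ref{lem:cost}}
Let \(n=|I|\). Call the locations of the true insertions and deletions the \emph{pattern}, and let \(k\) be their number in \(I\). Then \(\EE k\le Cpn\) and \(\EE p^{-k/2}\le e^{C\sqrt p\,n}\). Let \(N_I\) be the product, over undeleted sites \(i\in I\), of \(M_{u_i}\) evaluated at the emitted letter.

Given an alignment of cost \(d\), match each one-letter word to the emission of its site, when present. Treat all other letters as inserted or deleted. There are at most \(k+3d/\beta\) such letters, each of weight at least \(e^{-2\beta}\), and at most \(d\) mismatches. Hence
\begin{equation}
Z(x,y_I)\ge N_Ie^{-C_1(d+\beta k)}.
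\label{eq:lower}
\end{equation}

Next fix the pattern and a path with \(k'\) insertions and deletions. Pair a site with a position of \(x\) when the site's emission is consumed by a transmission from that position. At most \(k+k'\) sites and positions are unpaired. Let \(g\) pairs have unequal letters. Attaching unpaired letters of \(x\) to neighboring words gives
\[
d(u_I,x)\le\beta(k+k')+g,\qquad \big||x|-n\big|\le k+k'.
\]
The output letters are independent given the pattern, and \(\rho_{uu}=1\). Therefore
\begin{equation}
\EE[\text{path weight}/N_I\mid\text{pattern}]\le(Cp)^{k'}\rho^g.
\label{eq:first}
\end{equation}
A path is determined by its deletion counts in each row and the type of each row-changing step. Thus, for \(0<t\le1/2\),
\begin{equation}
\sum_{\rm paths}t^{k'}\le(1+t)^{|y_I|}(1-t)^{-|y_I|-1}\le e^{3t(n+k+1)}.
\label{eq:count}
\end{equation}
Take \(c_0=\min\{0.05,\log(1/\rho)\}\) and \(t=Cp^{0.95}e^{|\lambda|}\). These bounds yield
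\[
e^{c_0d(u_I,x)+\lambda(|x|-n)}\,\EE[Z(x,y_I)/N_I\mid\text{pattern}]\le e^{\beta k+3t(n+k+1)}.
\]
Conditional Jensen gives
\begin{equation}
\Lambda_I(x)+\lambda(|x|-n)\le\EE\log N_I-c_0d(u_I,x)+\tfrac12p^{0.9}e^{|\lambda|}n.
\label{eq:upper}
\end{equation}
By \eqref{eq:lower}, \(\EE\log N_I\le\Lambda_I(u_I)+C\beta pn\), which finishes the proof.

\paragraph{Proof of Lemma~\ref{lem:pin}}
Keep the preceding notation. Define \(R_I\) as the maximum excursion weight over all light aligned strings on \(I\), divided by \(N_Ie^{-C_1(n/m+\beta k)}\). Part (a) follows from \eqref{eq:lower}. At one site, the sum of \(m^{-\text{cost}}\) over all words is at most \(1+C/m\). There are therefore at most \(e^{n(C+\log m)/m}\) light aligned strings.

Fix one of them and an excursion. Among the pairs defined above, keep those with equal letters whose position in \(x\) belongs to a zero-cost site. Positive-cost sites own at most \(n/m\) letters, so at least \(n-k-k'-g-n/m\) pairs remain. They define an increasing, letter-preserving partial map of \(I\). A fixed point \(i\) forces a visit to \(v_i\), so only the last site can be fixed. If \(n\ge m\) and \(I\) is not repetitive, it follows that \(k+k'+g\ge\theta n/2\). By \eqref{eq:first} and \eqref{eq:count}, the conditional mean of the excursion weight divided by \(N_I\) is at most \(\rho^{\theta n/2-k}e^{Cp(n+k+1)}\).

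If \(n<m\), the alignment has zero cost, and every excursion has \(k+k'\ge1\). The corresponding bound is \(p^{(1-k)/2}e^{C\sqrt p(n+k+1)}\). Both bounds are at most \(\rho^{\theta\max\{n,m\}/3}p^{-k}\). Summing over light aligned strings gives
\[
\EE[R_I\mid\text{pattern}]\le\rho^{\theta\max\{n,m\}/4}p^{-(C_1+1)k}.
\]
Take \(s=1/(2C_1+2)\), apply conditional Jensen, and use the bound on \(\EE p^{-k/2}\). This proves (b), with \(c_2=s\theta\log(1/\rho)/8\).

A path that misses the reference vertex of an anchor makes an excursion over an interval \(H\) having the anchor in its interior. Such an \(H\) is light and not repetitive. By (a) and \eqref{eq:super},
\[
Z(x_I,y_I)\le\Big(1+\sum_HR_H\Big)Z(x_{I'},y_{I'})Z(x_{I''},y_{I''}).
\]
Now \(\log(1+\sum R_H)\le s^{-1}\sum R_H^s\) proves (c). The same comparison shows that, for disjoint light intervals,
\begin{equation}
\Pr\{\text{the path makes excursions over }H_1,\ldots,H_g\mid\text{pass}\}\le\prod_jR_{H_j}.
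\label{eq:family}
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:rigid}}
For \(|\lambda|\le\beta/2\), consider the objective \(\Lambda(x)+\lambda(|x|-L)\) over strings of all lengths, with maximum \(G(\lambda)\). By Lemma~\ref{lem:cost}, only finitely many strings compete with \(u\). Thus \(G\) is convex and piecewise linear.

\emph{Repair.} Choose any family of cells of \(x\). Cut at their ends using Lemma~\ref{lem:pin}(c), replace each \(x_I\) by \(u_I\), and rejoin using \eqref{eq:super}. The objective increases by at least
\begin{equation}
\sum_I\big[c_0d(u_I,x_I)-p^{0.9}e^{|\lambda|}|I|-2\delta\big].
\label{eq:repair}
\end{equation}
A cell with at least two sites is covered by heavy or repetitive subintervals. A minimal subcover splits into two disjoint families, so one of them covers half the cell. If the cell is not soft, its cost is therefore at least \(|I|/(4m)\). A repairable cell thus has cost at least \(\max\{1,|I|/(4m)\}\), and contributes at least \(c_0|I|/(8m)\) to \eqref{eq:repair}. In particular, maximizers have no repairable cells.

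The same reasoning applies within any interval. A rigid interval has no soft subinterval, which proves (a). For (b), it suffices to find \(\lambda\) with
\begin{equation}
G(\lambda)\le\Lambda^*+O(\log^4L).
\label{eq:dual}
\end{equation}

\emph{An interior multiplier.} Put \(n_1=\lceil p^{-0.6}\rceil\) and \(n_2=p^{-0.8}\). By Lemma~\ref{lem:random} and the ergodic theorem, w.h.p.\ the soft intervals of length at least \(n_2\) cover at most \(Le^{-cn_2}\) sites, while at least \(L\mu_a^{n_1}/2\) sites begin a run \(a^{n_1}\).

At \(\lambda=0\), \eqref{eq:repair} shows that every positive-cost cell of a maximizer is soft and has length at least \(n_2\). Replacing all of them produces \(u\). Hence \(G(0)\le\Lambda(u)+Le^{-cn_2}\).

Now use the cells of \(x=u\). Each run \(a^{n_1}\) is repetitive and so lies in a soft cell. At least \(L(\mu_a^{n_1}/2-e^{-cn_2})/n_2>Le^{-cn_2}\) cells are shorter than \(n_2\) and contain such a run. In one such cell \(I\), let \(x^\pm\) result from lengthening or shortening the run by one. When \(k=0\), there are at least \(n_1\) paths for \((x^\pm,y_I)\) of weight at least \(cpN_I\). When \(k\ge1\), use \eqref{eq:lower}; this case loses at most \(C\beta pn_2\le1\) in expectation. Also \(\Lambda_I(u_I)\le\EE\log N_I+1\) by \eqref{eq:upper}. Consequently
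\[
\Lambda_I(x^\pm)+\beta/2-\Lambda_I(u_I)-2\delta\ge0.1\beta-C\ge1.
\]
Making this change in all these cells gives \(G(\pm\beta/2)>G(0)\). So \(G\) has an interior minimizer \(\lambda\). Its one-sided slopes provide maximizers \(x,x'\) with \(|x|\le L\le|x'|\).

\emph{Restoring the length.} W.h.p., every stretch of \(\log^3L\) sites contains a site outside all soft intervals. Indeed, soft intervals are w.h.p.\ shorter than \(h\), and at sites spaced \(2h\) apart the events of lying in a short soft interval are independent, each of probability at most \(\zeta\le1/2\). Thus \(x,x'\) have common anchors at spacing \(O(\log^3L)\).

Exchange their prefixes at a common anchor. The two new objectives sum to at least \(2G(\lambda)-2\delta\), so each is at least \(G(\lambda)-2\delta\). By \eqref{eq:repair}, every cell \(I\) of a maximizer has cost \(O(|I|)\). As the anchor moves, the length of the spliced string therefore moves from \(|x|\) to \(|x'|\) in steps \(O(\log^3L)\). Choose a splice within one step of length \(L\), and add or remove letters. By the one-letter bound, each costs \(O(\log L)\). This proves \eqref{eq:dual}.

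\paragraph{Proof of Lemma~\ref{lem:runs}}
Let \(H\) be the run \(a^\ell\), and write \(y=y_H\). For \(0<z<1/\bar p\),
\begin{equation}
\sum_{j\ge0}z^jZ(a^j,y)=\frac1{1-z\bar p}\prod_i\psi_z(y_i),\qquad
\psi_z(w)=\frac{p/A+zM_a(w)}{1-z\bar p}.
\label{eq:gf}
\end{equation}
The mean count of letter \(w\) per site is \(\nu(w)=p/[A(1-p)]+(1-\tau p)E_a(w)\). Define
\[
\Psi(z)=\sum_w\nu(w)\log\psi_z(w),\qquad
\Phi_a(t)=\min_z[\Psi(z)-t\log z].
\]
The function
\[
f(z)=z\Psi'(z)=\sum_w\nu(w)\Big[\frac{zM_a(w)}{p/A+zM_a(w)}+\frac{z\bar p}{1-z\bar p}\Big]
\]
has positive derivative, and \((f(z)-1)/p\to1-\tau+\tau z-\sigma_a/z\) as \(p\to0\). The solution \(z_a\) of \(f(z)=1\) thus tends to the positive root of this limit, which increases strictly with \(\sigma_a\). Since \(\Phi_a'(1)=-\log z_a\), (C2) provides a small real \(t\) with
\begin{equation}
\Phi_a(1+t)+\Phi_{a'}(1-t)>\Phi_a(1)+\Phi_{a'}(1).
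\label{eq:gain}
\end{equation}

\emph{Lower bound for a run.} After normalization, the terms of \eqref{eq:gf} give the law of a sum of \(|y|\) Bernoulli and \(|y|+1\) geometric variables, all independent. By Chebyshev's inequality, some value within \(O(\sqrt{|y|+1})\) of its mean has probability \(\Omega((|y|+1)^{-1/2})\). That mean is \(f(z)\ell+O(\sqrt\ell)\) in root mean square over \(y\). The one-letter bound therefore gives, for fixed \(t'\) near one,
\begin{equation}
\Lambda_H(a^j)\ge\ell\Phi_a(t')-o(\ell)\quad\text{if }j=t'\ell+O(1).
\label{eq:runlower}
\end{equation}

\emph{Upper bound for an arbitrary string.} Apply \eqref{eq:gf} with \(E\) in place of \(M\) and \(z_0=(1-p)(1-\tau p)\). The probability of \(y\) is at most \((1-z_0\bar p)^{-1}\prod_i\bar\nu(y_i)\), where \(\bar\nu=(p/A+z_0E_a)/(1-z_0\bar p)\) is a probability vector. Put \(z=z_a\), \(r=\bar\nu/\psi_z\), and \(\iota=(p/A)\sum_wr(w)\). Summing over paths and outputs gives
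\[
\EE\frac{z^{|x|}Z(x,y)}{\prod_i\psi_z(y_i)}
\le2\prod_{i=1}^{|x|}\frac{z\big(\bar p+\sum_wM_{x_i}(w)r(w)\big)}{1-\iota}.
\]
The factor for \(x_i=a\) equals one, because \(\sum_wr(w)\psi_z(w)=1\). Every other factor tends to \(\rho_{ax_i}<1\) as \(p\to0\). By Jensen's inequality, every \(x\) satisfies
\begin{equation}
\Lambda_H(x)+(|x|-\ell)\log z_a\le\ell\Phi_a(1)+\log2.
\label{eq:runupper}
\end{equation}

\emph{The whole core.} Let \(y_1,y_2,y_3\) be the outputs of \(B,a^\ell,B'\), and let \(|x|=|I|\). Then \(Z(x,y_I)\le\sum\prod_jZ(x_j,y_j)\), summed over the \(O(h^2)\) divisions \(x=x_1x_2x_3\). For one division, \(F=\sum_j\log Z(x_j,y_j)\) is a function of \(O(h)\) independent site outputs. By the one-letter bound, its Doob martingale differences have eighth-moment norm \(O(\log h)\). Burkholder's inequality gives \(\|F-\EE F\|_8=O(\sqrt h\log h)\). Hence \(\EE\max F\le\max\EE F+O(h^{3/4}\log h)\).

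Apply \eqref{eq:runupper} to the run and Lemma~\ref{lem:rigid}(a), with \(\lambda=\log z_a\), to \(B\) and \(B'\). The length terms cancel, leaving
\[
\Lambda_I(x)\le\Lambda_B(B)+\Lambda_{B'}(B')+\ell\Phi_a(1)+o(\ell).
\]
The same bound holds for \(I'\). By \eqref{eq:super}, \eqref{eq:gain}, and \eqref{eq:runlower}, changing the two run lengths by \(\lfloor t\ell\rfloor\) and \(-\lfloor t\ell\rfloor\) beats the sum of these bounds by \(\Omega(\ell)\).

\paragraph{Proof of Lemma~\ref{lem:factor}}
Concatenate admissible alignments. An interval meeting a zone splits, at the cuts, into parts that each meet a zone. It is therefore light, so all zone sites are locked.

Suppose that two such alignments of one string have \(\alpha_i\ne\alpha_i'\) at a cut. Take the interval, of length \(n\), between the nearest boundaries on either side at which they agree. It is light for both. If \(n<m\), both have zero cost there and must coincide. Otherwise, match zero-cost sites that own the same position of the string. Only the last site can be fixed, so this gives a self-matching of size at least \(n-2n/m-1\ge(1-\theta)n\). The interval would be repetitive. This contradiction proves injectivity.

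For one zone and one pass, let \(\Xi=\sum\prod_jR_{H_j}\), summed over families of disjoint nonrepetitive intervals that each meet the zone and have total length at least \(h/2\). By \eqref{eq:family}, \(\Xi\) bounds the probability that a path misses at least half of the zone's interior reference vertices. This holds simultaneously for all admissible strings on any consecutive pieces containing the zone. Independence and Lemma~\ref{lem:pin}(b) give
\[
\EE\Xi^s\le e^{-c_2h/4}\prod_H\big(1+e^{-c_2\max\{|H|,m\}/2}\big)
\le e^{-c_2h/4+\delta h}\le L^{-2(\kappa+1)}.
\]
Hence w.h.p.\ \(\Xi\le L^{-\kappa-1}\) for all zones and passes.

At a cut, write \(u=u_1u_2\), \(x=x_1x_2\), and \(y=y_1y_2\). Draw independent paths for \((x_1x_2,y)\) and \((u_1,y_1)\). Except with probability \(2\Xi\), both visit their reference vertices at some common boundary of the left zone. Exchange their initial portions at the first such boundary. Since \(x_1\) and \(u_1\) agree on the zone, this is a weight-preserving bijection onto the corresponding pairs for \((u_1x_2,y)\) and \((x_1,y_1)\). Thus
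\[
Z(x_1x_2,y)Z(u_1,y_1)=(1+O(\Xi))Z(u_1x_2,y)Z(x_1,y_1).
\]
Combining this with the same argument in the right zone gives
\[
\frac{Z(x,y)}{Z(u,y)}=\big(1+O(L^{-\kappa-1})\big)
\frac{Z(x_1,y_1)}{Z(u_1,y_1)}\frac{Z(x_2,y_2)}{Z(u_2,y_2)}.
\]
Iterate over the cuts and multiply over the passes. The total relative error is \(O(1/L)\), uniformly over admissible tuples.

\paragraph{Proof of Lemma~\ref{lem:agree}}
Condition on \(U\). Let \(\widehat\Lambda_K(x)=K^{-1}\sum_r\log Z(x,Y^r)\), and write \(\langle\cdot\rangle_K\) for averaging under \(\Pi\). Since \(|\log Z(x,y)|=O(L+|y|)\), Bernstein's inequality over the \(A^L\) strings gives
\[
\EE\max_x|\widehat\Lambda_K(x)-\Lambda(x)|=O(L^{3/2}K^{-1/2})=O(L^{-13}).
\]
Nonnegativity of relative entropy gives \(\langle\widehat\Lambda_K\rangle_K\ge\max_x\widehat\Lambda_K(x)-O(L/K)\). Hence \(\EE\langle\Lambda^*-\Lambda\rangle_K=O(L^{-13})\), proving the first claim.

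\emph{Two samples have nearly equal likelihoods.} Let \(y=Y^{K+1}\) be a fresh pass. Nonnegativity of relative entropy and exchangeability of the passes give
\[
\EE\log\langle Z(\cdot,y)\rangle_K\le\EE\langle\log Z(\cdot,y)\rangle_{K+1}
=\EE\langle\widehat\Lambda_{K+1}\rangle_{K+1}\le\Lambda^*+O(L^{-13}).
\]
For two samples \(x,x'\), Jensen's inequality bounds the left side below by \(\EE\log[(Z(x,y)+Z(x',y))/2]\). Subtracting \(\EE\langle\Lambda\rangle_K\) yields
\[
\EE\log\cosh\Big(\frac12\log\frac{Z(x,y)}{Z(x',y)}\Big)=O(L^{-13}).
\]
The set of \(y\) where this log ratio exceeds \(L^{-4}\) in absolute value thus has mean \(W_U\)-mass \(O(L^{-5})\). W.h.p.\ \(|y|\le2L\). Strings of such length have \(O(L)\) single-edit neighbors, whose probabilities differ by factors \(O(L)\). So w.h.p.\ the log ratio is at most \(L^{-4}\) in absolute value at \(y\) and at all its neighbors.

\emph{Likelihood ratios determine the frame.} Let \(P_j(x,y)\) be the mean column at which the path first reaches row \(j\). Then
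\[
P_j=\sum_{i<j}e_i+\sum_{i\le j}\big(1-\Pr\{y_i\text{ is an insertion of the path}\}\big).
\]
If \(y^-\) omits \(y_i\), the last probability is
\[
\frac pA\big[1+e_{i-1}(x,y^-)\big]\frac{Z(x,y^-)}{Z(x,y)}.
\]
Apply \eqref{eq:row} to \(y\) and to \(y^-\). It expresses \(P_j\) as an affine function, not depending on \(x\), of \(O(L)\) ratios \(Z(x,y')/Z(x,y)\), where \(y'\) is within one edit of \(y\). Each ratio is \(O(L)\) and has a bounded coefficient. Therefore w.h.p.
\begin{equation}
\max_j|P_j(x,y)-P_j(x',y)|=O(L^{-2}).
\label{eq:frames}
\end{equation}

Fix \(U,x,x'\) for which \eqref{eq:frames} has probability above \(1/2\) over the fresh pass; this holds w.h.p. Let site \(i\) be locked for both strings. With probability at least \(1-Cp\), its output is a single emitted letter. A path visiting \(v_{i-1}\) and \(v_i\) then joins them by a transmission, except with conditional probability \(Cp^2\). Any other path consumes that letter during an excursion over a light nonrepetitive interval \(H\ni i\), for which \(|x_H|\le2|H|\). By \eqref{eq:family},
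\[
|P_{j_i}(x,y)-\alpha_i|\le Cp^2+\sum_{\substack{H\ni i\\\text{nonrepetitive}}}2|H|R_H^s.
\]
The same bound holds for \(x'\), and the sum has mean at most \(2\delta\). With probability at least \(3/4\), both errors are below \(1/3\). Together with \eqref{eq:frames}, this forces \(\alpha_i=\alpha_i'\), and both strings have the letter \(U_i\) at that position. By Lemmas~\ref{lem:random} and~\ref{lem:rigid}(b), the mean number of sites not locked for both is at most \((\zeta+o(1))L\).

\paragraph{Proof of Theorem~\ref{thm:main}}
A \emph{window} consists of a flank of \(2h\) sites, a core of \(4h+\ell\) sites, and another flank of \(2h\) sites. Place equal, maximal numbers of disjoint windows in the first and last \(L^{3/4}\) sites, and pair them in order. A pair has \emph{type \(a\)} if its four flanks are rigid, one core is rigid, and the other is an \(a\)-core. Define type \(a'\) likewise. For large \(m\), each type has probability at least \(L^{-1/8}e^{-4\zeta(8h+\ell)}\ge L^{-1/5}\). W.h.p.\ there are at least \(L^{1/2}\) pairs of each type.

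Fix an integer \(J\). Select \(J\) pairs of each type uniformly at random, and cut at both ends of their cores. W.h.p.\ all soft intervals are shorter than \(h\). By the last part of Lemma~\ref{lem:random}, none then meets a zone or a selected rigid core.

\emph{Many cores change length.} Draw \(x\sim\Pi\), independently of the selection given the sequences and passes. By Lemmas~\ref{lem:rigid}(b) and~\ref{lem:agree}, w.h.p.\ it is a near-maximizer whose repairable cells miss every selected window. All sites in the zones and the selected rigid cores are then locked. Thus \(x\) is admissible, and the rigid cores keep their lengths. An \(a\)-core and an \(a'\)-core cannot both keep their lengths, because Lemmas~\ref{lem:pin}(c) and~\ref{lem:runs} would improve \(\Lambda(x)\) by \(\Omega(\ell)-4\delta\) at the same total length. Hence all \(J\) run-containing cores of at least one type change length. By Lemma~\ref{lem:factor}, \(\Pi\) and \(\Pi^*\) have mean total variation distance \(o(1)\). We may therefore draw \(x\) from \(\Pi^*\) and retain these conclusions.

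\emph{Exchanging cores.} Draw independent fair bits \(\xi_1,\ldots,\xi_{2J}\). When \(\xi_j=1\), exchange the two cores of pair \(j\), including their letters in \(X\) and \(U\), their outputs in all passes, and their pieces of \(x\). The site data in the cores are i.i.d., the types are unchanged, and the exchange merely permutes factors of \eqref{eq:product}. It therefore preserves the joint law.

Condition on the configuration before the exchanges. The middle piece \(w\) of \(x\) is unchanged. It has length \(L-O(L^{3/4})\), since all pieces are light. Its starting offset becomes \(D=D_0+\sum_j\xi_jb_j\), where at least \(J\) of the integers \(b_j\) are nonzero. The Erd\H{o}s--Littlewood--Offord inequality \cite{Erdos} gives
\begin{equation}
\max_t\Pr\nolimits_\xi\{D=t\}\le2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}.
\label{eq:elo}
\end{equation}

Put \(\chi_v(i)=\mathbf1\{X_i=v\}-\pi_v\) for \(1\le i\le L\), and zero elsewhere. By Azuma's inequality, w.h.p.\ \(|\sum_i\chi_v(i)\chi_v(i+t)|\le L^{2/3}\) for all \(v\) and all \(t\ne0\). Then \eqref{eq:elo} and Cauchy--Schwarz give, whatever \(w\) is,
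\[
\Big|\EE_\xi\sum_j\chi_{w_j}(j+D)\Big|
\le\sum_v\sqrt L\Big(\sum_j[\EE_\xi\chi_v(j+D)]^2\Big)^{1/2}
\le AL\big(J^{-1/2}+L^{-1/3}\big)^{1/2}.
\]
The exchanges alter only \(O(\log L)\) letters of \(X\). The choices of \(m\) and \(p\) did not involve \(J\). Letting \(L\to\infty\) and then \(J\to\infty\), we obtain, for \(x\sim\Pi\),
\begin{equation}
\frac1L\sum_i\big(\Pr\{x_i=X_i\}-\EE\pi_{x_i}\big)\longrightarrow0.
\label{eq:uncorrelated}
\end{equation}

\emph{Hard decisions.} The locked sites form a common subsequence of \(x\) and \(U\) of mean length at least \((1-\zeta-o(1))L\). Thus \(L^{-1}\sum_i\EE\pi_{x_i}\) is within \(\zeta+o(1)\) of \(\sum_v\pi_v\mu_v\). For the \(i\)th marginal \(\Pi_i\), we have \(1-\max_v\Pi_i(v)\le1-\sum_v\Pi_i(v)^2\). Lemma~\ref{lem:agree} therefore shows that \(\widehat X\) and \(x\) differ in at most \((\zeta+o(1))L\) positions on average. With \eqref{eq:uncorrelated}, the left side of \eqref{eq:main} is at most \(2\zeta\). The mean edit distance from \(\widehat X\) to \(U\) is at most \((3\zeta+o(1))L\). Choose \(m\) with \(3\zeta<\varepsilon\).

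\paragraph{Proof of Corollary~\ref{cor:onset}}
Fix \(\kappa=30\) and a suitable \(m\). In the proof of Lemma~\ref{lem:rigid}, every positive-cost cell of a maximizer at \(\lambda=0\) was soft and had length at least \(p^{-0.8}\). If \(U\) has no such interval, it is the unique maximizer among strings of all lengths. Lemma~\ref{lem:random} and a union bound give the first claim. The proof of Theorem~\ref{thm:main} provides, w.h.p., an \(a\)-core and an \(a'\)-core whose ends are anchors for \(x=U\). Lemmas~\ref{lem:pin}(c) and~\ref{lem:runs} then give \(\Lambda^*>\Lambda(U)\).

\paragraph{Proof of Proposition~\ref{prop:shared}}
Let \(\mathsf D_\gamma\) keep each letter with weight \(\gamma\) and delete it with weight \(1-\gamma\). Let \(\mathsf I_\gamma\) put \(g\) uniform letters into each gap with weight \(\gamma(1-\gamma)^g\). For real parameters near one, these are absolutely summable signed kernels, and \(\mathsf D_\gamma\mathsf D_{\gamma'}=\mathsf D_{\gamma\gamma'}\) and \(\mathsf I_\gamma\mathsf I_{\gamma'}=\mathsf I_{\gamma\gamma'}\). Thinning preserves geometric laws. A pass is therefore \(E\), followed by \(\mathsf I_\gamma\), followed by \(\mathsf D_{1-\tau p}\), for some \(\gamma\) with \(0\le1-\gamma\le Cp\).

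Inverting these steps in reverse order gives a signed inverse \(\mathsf S\), with all compositions absolutely convergent for small \(p\). It replaces each letter independently by a signed word and appends a terminal word, each of total weight one. For a letter, the empty word has absolute weight at most \(Cp\). Words of length \(g\ge1\) have total absolute weight at most \(C(Cp)^{g-1}\).

Let \(n_w(v)\) count the occurrences of a length-\(k\) word \(w\) in \(v\). Then \(\widehat n_w(y)=\sum_v\mathsf S(y,v)n_w(v)\) is unbiased for \(n_w(U)\). An occurrence spans at most \(k\) nonempty signed words, separated by empty ones, and all other words sum to one. Hence \(|\widehat n_w(y)|\le C^k(|y|+1)\).

Take \(k=1+\lceil3\log L/\log(1/\max_x\mu_x)\rceil\). Two substrings of \(U\) of length \(k-1\) at different positions agree with probability at most \(L^{-3}\), by the forest argument of Lemma~\ref{lem:random}. W.h.p.\ all are distinct, and the length-\(k\) counts then determine \(U\) through their overlaps. By Chebyshev's inequality and a union bound over the \(A^k\) words, rounding the averages of \(\widehat n_w\) recovers all counts w.h.p.\ from \(L^{\kappa_0}\) passes, with \(\kappa_0\) independent of \(p\). The shared receiver is Bayes optimal, so its accuracy lies between that of the resulting plug-in rule and that of the oracle. Both tend to the stated value.

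\begin{thebibliography}{99}
\bibitem{Ni} H. Ni, H. Dong, and O. B. Akan, ``Reliability limits and decoding for partial nanopore protein rereads with persistent state,'' arXiv:2608.24819, 2026.
\bibitem{HMPW} T. Holenstein, M. Mitzenmacher, R. Panigrahy, and U. Wieder, ``Trace reconstruction with constant deletion probability and related results,'' in \emph{Proc. SODA}, 2008.
\bibitem{HPPZ} N. Holden, R. Pemantle, Y. Peres, and A. Zhai, ``Subpolynomial trace reconstruction for random strings and arbitrary deletion probability,'' \emph{Math. Stat. Learn.}, vol. 2, 2020.
\bibitem{BVW} A. Burudgunte, P. Valiant, and H. Wang, ``Quasipolynomial trace reconstruction,'' arXiv:2607.04073, 2026.
\bibitem{CGLSZ} K. Cheng, E. Grigorescu, X. Li, M. Sudan, and M. Zhu, ``On \(k\)-mer-based and maximum likelihood estimation algorithms for trace reconstruction,'' arXiv:2308.14993, 2023.
\bibitem{Lenz} A. Lenz \emph{et al.}, ``Concatenated codes for recovery from multiple reads of DNA sequences,'' arXiv:2010.15461, 2020.
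\bibitem{BMA} S. R. Srinivasavaradhan, S. Gopi, H. D. Pfister, and S. Yekhanin, ``Trellis BMA: Coded trace reconstruction on IDS channels for DNA storage,'' arXiv:2107.06440, 2021.
\bibitem{Nouri} A. Nouri, ``Belief-combining framework for multi-trace reconstruction over channels with insertions, deletions, and substitutions,'' arXiv:2601.18920, 2026.
\bibitem{Berk} R. H. Berk, ``Limiting behavior of posterior distributions when the model is incorrect,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{Wick} R. R. Wick, L. M. Judd, and K. E. Holt, ``Performance of neural network basecalling tools for Oxford Nanopore sequencing,'' \emph{Genome Biol.}, vol. 20, 2019.
\bibitem{HL} T. Hwa and M. L\"assig, ``Similarity detection and localization,'' \emph{Phys. Rev. Lett.}, vol. 76, 1996.
\bibitem{JP} R. Jeong and F. Pernice, ``The random subsequence model and uniform codes for the deletion channel,'' arXiv:2604.07234, 2026.
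\bibitem{HS} B. Haeupler and A. Shahrasbi, ``Synchronization strings: Codes for insertions and deletions approaching the Singleton bound,'' in \emph{Proc. STOC}, 2017.
\bibitem{KM} S. Karlin and J. McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol. 9, 1959.
\bibitem{CDLSS} X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, ``Polynomial-time trace reconstruction in the smoothed complexity model,'' in \emph{Proc. SODA}, 2021.
\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\bibitem{Erdos} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.
\end{thebibliography}
\end{document}
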